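# Resolution of DCCQ Count Rays: From Smooth Rigidity to Optimal Critical-Strip Charts

Claude

*Autonomous unpublished manuscript*

## Abstract

Yılmaz's discrete complex complement quotient (DCCQ) map $\Phi_m$ identifies the open probability simplex with $\mathcal S\times\mathbb R^{m-2}$, where $\mathcal S$ is the critical strip. It sends integer count rays to a dense set. We determine how quickly the rays of total at most $N$ can fill this target under a chart chosen independently of $N$. For $m\ge2$, their local covering radius under $\Phi_m$ has order $1/N$, and no $C^1$ or quasiconformal chart does better. For nondecreasing $\psi(N)=N^{o(1)}$, a locally Lipschitz chart can achieve $O(\psi(N)N^{-1-1/m})$ exactly when

$$\sum_{N\ge1}\frac1{N\psi(N)^m}<\infty .$$

A general homeomorphism can attain the volume bound $N^{-1-1/m}$, with separation of the same order. This follows from a graded form of the Oxtoby–Ulam theorem, proved here. In the binary case $m=1$, the series condition is necessary for every homeomorphism.

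## Notation at a glance

We write $|E|$ for Lebesgue measure and $\#E$ for cardinality. Distances are Euclidean, and implied constants never depend on $N$.

| Symbol | Meaning |
|---|---|
| $\Delta_m,\ \Delta_m^\circ$ | Closed and open simplex on $m+1$ categories |
| $F_N$ | Normalized positive count vectors of total at most $N$ |
| $\mathcal T_m$ | $\mathcal S\times\mathbb R^{m-2}$ for $m\ge2$; the critical line for $m=1$ |
| $\rho_\Psi(N,K)$ | Covering radius of $\Psi(F_N)$ on a compact set $K$ |
| $\delta_N$ | The volume scale $N^{-1-1/m}$ |
| $\Sigma_m(\psi)$ | The series $\sum_N 1/(N\psi(N)^m)$ |

## 1. Introduction

The ternary count coordinate

$$\Phi_2([\mathbf k])=\frac{k_0}{n}+i\log\frac{k_+}{k_-},\qquad n=k_0+k_++k_-,\tag{1}$$

places each positive integer triple in $\mathcal S=\{0<\Re s<1\}$. Yılmaz [1] obtains it from a real-analytic diffeomorphism $\Phi_m:\Delta_m^\circ\to\mathcal T_m$, shows that count rays have dense image, and stresses that this chart is one choice among many.

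There are on the order of $N^3$ ternary rays of total at most $N$. Evenly placed, they would cover a compact region to within $N^{-3/2}$. Under (1), however, none lies in the bands $0<|\Re s-\frac12|<\frac1{2N}$ beside the critical line. Similar empty bands flank every rational line in the simplex.

In the standard coordinates, such holes are well understood. Kargaev and Zhigljavsky [2] proved metric theorems for the distance to the Farey sequence, and Marklof [3] treated its distribution and moments in every dimension. Classical topology, on the other hand, allows any countable dense subset of Euclidean space to be moved onto any other [4], but gives no control over denominators.

We ask how far a single change of chart can shrink the holes at all orders $N$ together. The answer has four parts:

1. a lower bound showing that $\Phi_m$ has the best order among $C^1$ and quasiconformal charts (Theorem 3.1);
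2. a necessary and sufficient condition for the rates attained by Lipschitz or $W^{1,m}$ charts (Theorem 4.3);
3. for $m\ge2$, a homeomorphism with optimal orders of covering and separation (Theorem 5.4);
4. for $m=1$, an obstruction that applies to all homeomorphisms (Theorem 6.1).

For the ternary strip, these results give

$$\begin{array}{lcl}
C^1\text{ or quasiconformal}&:&N^{-1}\text{ is optimal},\\
\text{locally Lipschitz}&:&N^{-3/2}(\log N)^\beta\text{ is attainable exactly for }\beta>\tfrac12,\\
\text{homeomorphic}&:&N^{-3/2}\text{ is optimal}.
\end{array}$$

Section 2 supplies the definitions and arithmetic estimates. Sections 3–6 can then be read independently of one another. Three auxiliary facts are proved in the appendix.

## 2. Count rays and resolution

### 2.1 Charts and windows

Dropping the last probability identifies $\Delta_m$ with a simplex in $[0,1]^m$. Put

$$\mathcal Q_N\coloneqq\bigcup_{n\le N}n^{-1}\mathbb Z^m,\qquad F_N=\mathcal Q_N\cap\Delta_m^\circ,\qquad d_N(x)\coloneqq\operatorname{dist}(x,\mathcal Q_N).$$

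**Definition 2.1 (Resolution).** A *chart* is a homeomorphism $\Psi:\Delta_m^\circ\to\mathcal T_m$. A *window* is a compact set $K\subset\mathcal T_m$ with nonempty interior. The *resolution* on $K$ is

$$\rho_\Psi(N,K)\coloneqq\max_{y\in K}\operatorname{dist}(y,\Psi(F_N)),\qquad N>m.$$

We use the same notation for homeomorphisms onto other open subsets of $\mathbb R^m$.

Density and Dini's theorem give $\rho_\Psi(N,K)\to0$. Nearest points therefore eventually lie in any given neighborhood of $K$. It follows that upper bounds on resolution survive, up to constants, postcomposition with a locally Lipschitz homeomorphism.

Since $\#F_N\le N^{m+1}$, comparing volumes gives

$$\rho_\Psi(N,K)\ge c_K\,\delta_N\qquad\text{for every chart }\Psi,\tag{2}$$

with $c_K>0$.

### 2.2 Holes in the rational points

A *gauge* is a nondecreasing function $\psi:\mathbb N\to[1,\infty)$ with $\psi(N)=N^{o(1)}$. For any fixed positive integer $c$, Cauchy condensation and monotonicity show that $\Sigma_m(\psi)$ converges exactly when $\sum_j\psi(2^{cj})^{-m}$ does.

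**Lemma 2.2 (Measure of the holes).** For all sufficiently large $N$ and all $\lambda>0$,

$$\bigl|\{x\in[0,1]^m:d_N(x)>\lambda\delta_N\}\bigr|\le C_m\lambda^{-m}.$$

This is a form of [3, (2.17)]. Appendix A.1 contains a short proof.

**Lemma 2.3 (Recurrence of the holes).** If $\psi$ is a gauge with $\Sigma_m(\psi)=\infty$, then for almost every $x\in\mathbb R^m$,

$$\limsup_{N\to\infty}\frac{d_N(x)}{\psi(N)\delta_N}=\infty .$$

*Proof.* We use the Khintchine–Groshev theorem [5]. For a positive nonincreasing $\varphi$ and almost every $x$, the inequality $|a\cdot x+b|<\varphi(\|a\|_\infty)$ has infinitely many solutions $(a,b)\in(\mathbb Z^m\setminus\{0\})\times\mathbb Z$ if $\sum_H H^{m-1}\varphi(H)$ diverges, and finitely many otherwise.

Fix $\varepsilon>0$, and write $H=\|a\|_\infty$ and $\theta=|a\cdot x+b|$. The two halves of the theorem show that almost every $x$ admits infinitely many $(a,b)$ with

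$$H^{-m-1}\le\theta<\varepsilon^mH^{-m}\psi(H^{m+1})^{-m}.$$

For large $H$, put $N=\lfloor1/(2\theta)\rfloor$. Then $N\le H^{m+1}$, so $H<\varepsilon\theta^{-1/m}/\psi(N)$. Also $\theta\ge1/(4N)$.

If $z\in\mathcal Q_N$, then $a\cdot z+b$ is either zero or at least $1/N\ge2\theta$ in absolute value. In both cases $|a\cdot(x-z)|\ge\theta$. Hence

$$d_N(x)\ge\frac{\theta}{\sqrt m\,H}\ge\frac{\psi(N)\delta_N}{16\sqrt m\,\varepsilon}.$$

Let $\varepsilon$ tend to zero along a sequence. ∎

## 3. Smooth and quasiconformal charts

**Theorem 3.1 (Rigidity of the order $1/N$).** Let $m\ge2$ and let $K$ be a window. Then $\rho_{\Phi_m}(N,K)=O(1/N)$. Every $C^1$ or locally quasiconformal chart $\Psi$ satisfies

$$\liminf_{N\to\infty}N\rho_\Psi(N,K)>0.$$

*Proof.* The upper bound follows from $d_N\le\sqrt m/N$, since $\Phi_m$ is locally Lipschitz.

For the lower bound, there are an open ball $B\subset\Psi^{-1}(K)$ and a constant $H$ such that, for $x,y,z\in B$,

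$$|x-y|\le|x-z|\ \Longrightarrow\ |\Psi(x)-\Psi(y)|\le H|\Psi(x)-\Psi(z)|.\tag{3}$$

For quasiconformal maps, this is local quasisymmetry [6, Theorem 11.14]. For $C^1$ maps, Sard's theorem provides an interior point of $\Psi^{-1}(K)$ with invertible derivative, and $\Psi$ is bi-Lipschitz near that point.

Choose a nondegenerate segment $[x_*,y_*]\subset B$ on which the first coordinate is a constant rational number $u/v$. Translate it by $t=1/(2vN)$ in the first coordinate, and call the result $I_N$. The first coordinate of a point of $F_N$ either equals $u/v$ or differs from it by at least $2t$. Thus $\operatorname{dist}(I_N,F_N)\ge t$.

Write $\rho=\rho_\Psi(N,K)$. For large $N$, the segments $I_N$ lie in a fixed compact subset of $B$. Since $\rho\to0$, each $x\in I_N$ then has some $z\in F_N\cap B$ with $|\Psi(x)-\Psi(z)|\le\rho$.

By (3), points of $I_N$ at distance at most $t$ have images at distance at most $H\rho$. The images of the two endpoints are therefore within $O(N\rho)$ of each other. Their distance tends to $|\Psi(x_*)-\Psi(y_*)|>0$. ∎

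## 4. Lipschitz charts and the convergence criterion

### 4.1 Collapsing holes at all scales

A Lipschitz chart may compress an empty band much more strongly across it than along it. The next lemma makes such a compression possible for any set of small measure.

**Lemma 4.1 (Collapse of an open set).** For every bounded open $E\subset\mathbb R^m$, there is a $1$-Lipschitz map $P:\mathbb R^m\to\mathbb R^m$ such that, for all $x,y$,

$$(Px-Py)\cdot(x-y)\ge0,\qquad |Px-x|\le c_m|E|^{1/m},\qquad P(\mathbb R^m\setminus E)=\mathbb R^m.$$

This is a variant of Gáspár's result [7, Lemma 2.5 and Proposition 3.1], and the use of proximal maps is his. Appendix A.2 gives a direct proof.

The map $P$ is not injective when $E\ne\emptyset$. We must soften the collapse, repeat it at infinitely many scales, and keep the limit injective. This becomes possible when the finest scales are treated first.

**Proposition 4.2 (Simultaneous injective compression).** Let $X_j\subset\mathbb R^m$ be nonempty finite sets and let $r_j>0$. Suppose that for every $R$,

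$$\sum_j\bigl|\{x:|x|<R,\ \operatorname{dist}(x,X_j)>r_j\}\bigr|<\infty.\tag{4}$$

Then there is a $1$-Lipschitz homeomorphism $G$ of $\mathbb R^m$ such that, for every $R$ and all sufficiently large $j$,

$$\max_{|y|\le R}\operatorname{dist}(y,G(X_j))\le2r_j.$$

*Proof.* By (4), we can choose $j_1<j_2<\cdots$ so that the open sets

$$E_k\coloneqq\{x:|x|<k+2,\ \operatorname{dist}(x,X_j)>r_j\text{ for some }j\ge j_k\}$$

satisfy $c_m|E_k|^{1/m}\le2^{-k}$. Let $\eta_k$ be the minimum of $\frac12$ and the numbers $r_j$ with $j_k\le j<j_{k+1}$. We will use the fact that a continuous self-map of $\mathbb R^m$ with bounded displacement is proper and, by Brouwer's fixed-point theorem, onto.

*Finitely many scales.* Fix $n$. We construct $1$-Lipschitz homeomorphisms $h_n,h_{n-1},\dots,h_1$ in that order. At step $k$, put

$$E_k'\coloneqq h_{k+1}\circ\cdots\circ h_n(E_k).$$

This set is bounded and open, and $|E_k'|\le|E_k|$. Apply Lemma 4.1 to it, obtaining $P_k$, and define

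$$h_k\coloneqq(1-\eta_k)P_k+\eta_k\,\mathrm{id}.$$

The lemma gives

$$\eta_k|x-x'|\le|h_k(x)-h_k(x')|\le|x-x'|,$$

together with $|h_k-\mathrm{id}|\le2^{-k}$ and $|h_k-P_k|\le\eta_k$. In particular, $h_k$ is a homeomorphism.

The composition $G_n\coloneqq h_1\circ\cdots\circ h_n$ is $1$-Lipschitz and has displacement at most $1$. For $k\le n$, the map $h_{k+1}\circ\cdots\circ h_n$ has displacement at most $2^{-k}$. Therefore

$$|G_n(x)-G_n(x')|\ge\eta_1\cdots\eta_k\bigl(|x-x'|-2^{1-k}\bigr).\tag{5}$$

Every point is within $\eta_k$ of a point of $h_k(\mathbb R^m\setminus E_k')$. The map $h_1\circ\cdots\circ h_{k-1}$ is onto and $1$-Lipschitz. Hence for every $y$ there is $x\notin E_k$ with $|G_n(x)-y|\le\eta_k$.

If $|y|\le k$, then $|x|<k+2$, and so $\operatorname{dist}(x,X_j)\le r_j$ for all $j\ge j_k$. Consequently,

$$\operatorname{dist}(y,G_n(X_j))\le2r_j\qquad(|y|\le k\le n,\ \ j_k\le j<j_{k+1}).\tag{6}$$

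*Passage to the limit.* The maps $h_k$ depend on $n$, but the constants in (5) and (6) do not. By the Arzelà–Ascoli theorem, a subsequence of $G_n$ converges locally uniformly to a $1$-Lipschitz map $G$ with bounded displacement. This map satisfies (5) and (6) for every $k$. Inequality (5) makes it injective, hence a homeomorphism, and (6) gives the required bound. ∎

### 4.2 The exact threshold

**Theorem 4.3 (Khintchine criterion for charts).** Let $m\ge1$ and let $\psi$ be a gauge. The following are equivalent.

- **(a)** $\Sigma_m(\psi)<\infty$.
- **(b)** Some locally Lipschitz chart has $\rho_\Psi(N,K)=O(\psi(N)\delta_N)$ on every window.
- **(c)** Some chart in $W^{1,m}_{\mathrm{loc}}$ has this bound on at least one window.

*Proof.* Assume (a). Let $\Lambda:\Delta_m^\circ\to\mathbb R^m$ be the log-ratio diffeomorphism $\Lambda(\mathbf p)=(\log(p_i/p_m))_{i<m}$. For $2^j>m$, set

$$X_j=\Lambda(F_{2^j}),\qquad r_j=\psi(2^j)\delta_{2^j}.$$

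Fix $R$, and let $L$ be a Lipschitz constant for $\Lambda$ on a compact neighborhood of $\Lambda^{-1}\{|x|\le R\}$. For large $j$, this neighborhood contains the relevant nearest points of $\mathcal Q_{2^j}$. Thus

$$\operatorname{dist}(x,X_j)\le L\,d_{2^j}(\Lambda^{-1}x)\qquad(|x|\le R).$$

By Lemma 2.2, the $j$th term of (4) is eventually at most $C_mL^{2m}\psi(2^j)^{-m}$, which is summable. Take $G$ from Proposition 4.2 and put

$$\Psi\coloneqq\Phi_m\circ\Lambda^{-1}\circ G\circ\Lambda,$$

where $\Phi_1$ means $\frac12+i\Lambda$. For $2^j\le N<2^{j+1}$ we have $F_{2^j}\subset F_N$ and $r_j\le4\psi(N)\delta_N$. This proves (b), and (b) implies (c).

Assume (c). A $W^{1,m}_{\mathrm{loc}}$ homeomorphism in dimension $m$ is differentiable almost everywhere and maps null sets to null sets [8, Chapters 2 and 4]. Also, the set where a map has a singular derivative has null image. Since $|K|>0$, the derivative of $\Psi$ exists and is invertible on a subset of $\Psi^{-1}(K)$ of positive measure.

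At such a point $x$, choose $z_N\in F_N$ with $|\Psi(z_N)-\Psi(x)|\le\rho_\Psi(N,K)$. Continuity of $\Psi^{-1}$ gives $z_N\to x$. Invertibility of the derivative then gives

$$d_N(x)\le|z_N-x|=O_x(\psi(N)\delta_N).$$

By Lemma 2.3, this can hold on a set of positive measure only if $\Sigma_m(\psi)<\infty$. ∎

## 5. Topological charts and optimal resolution

Throughout this section, $m\ge2$. To remove the factor $\psi$, we prescribe the image of every shell $F_N\setminus F_{N-1}$ exactly.

### 5.1 Graded sets and exact cuts

A *box* is a product of nondegenerate compact intervals. An *OU measure* on a box $Q$ is a finite nonatomic Borel measure that is positive on nonempty open sets and vanishes on $\partial Q$. The Oxtoby–Ulam theorem [9] states that two OU measures of equal mass are carried one to the other by a homeomorphism of $Q$ fixing $\partial Q$ pointwise.

Fix positive normalizing numbers $n_1,n_2,\dots$. A *graded set* in $Q$ is a sequence $Y=(Y_l)_{l\ge1}$ of pairwise disjoint finite subsets of $Q^\circ$ whose counting measures, divided by $n_l$, converge weakly on $Q$ to an OU measure $\nu_Y$. We call $l$ the *level*. A closed set is *clear* for $Y$ if it misses every $Y_l$ and is $\nu_Y$-null.

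Homeomorphisms of $Q$ take graded sets to graded sets. So does restriction to a smaller box with clear boundary.

A *cut* of $Q$ is a hyperplane $S$ that is parallel to a facet and meets $Q^\circ$. It divides $Q$ into two boxes $Q^-$ and $Q^+$.

**Twists and avoidance.** For a convex body $D$, let $\mathcal M(D)$ be the group of volume-preserving homeomorphisms of $D$ fixing $\partial D$ pointwise. We extend them by the identity outside $D$.

A *twist* of a ball rotates the concentric spheres in a fixed $2$-plane, through an angle that depends continuously on the radius and vanishes at the boundary. It preserves volume. By affine conjugation, two interior points of an ellipsoid $D$ that are symmetric about its center can be exchanged by an element of $\mathcal M(D)$.

The group $\mathcal M(D)$ is complete for uniform convergence of maps together with their inverses. For $y\in D^\circ$ and a hyperplane $S$, the condition $g(y)\notin S$ is open. It is also dense, because $g$ can be followed by a twist in a small ball. By Baire's theorem, the maps that carry a given countable subset of $D^\circ$ off $S$ are dense in $\mathcal M(D)$. We call this fact *avoidance*.

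**Lemma 5.1 (Finite transfer).** Let $Y$ be a graded set in $Q$ whose limit is Lebesgue measure, and let $S$ be a clear cut. Let $W\subset Q$ be a box whose interior meets $S$. Given $L\in\mathbb N$, $\varepsilon>0$, and $Z\subset W^\circ\cap\bigcup_{l<L}Y_l$, there is $\tau\in\mathcal M(W)$ such that:

- $S$ is clear for $\tau Y$;
- every point of $Z$ changes sides of $S$, and all other points of level below $L$ are fixed;
- for every $l\ge L$, at most $\varepsilon n_l$ points of $Y_l$ are moved.

*Proof.* Since $m\ge2$, there are directions arbitrarily close to the normal of $S$ that are parallel to no line through two points of $\bigcup_lY_l$. Parallel to one such direction, join each $z\in Z$ to the other side of $S$ by a segment in $W^\circ$. These segments are disjoint and contain no other point of $\bigcup_lY_l$.

Choose a compact neighborhood $V\subset W^\circ$ of their union with $|V|<\varepsilon$. By weak convergence, there is $L'\ge L$ such that $\#(Y_l\cap V)\le\varepsilon n_l$ for all $l\ge L'$.

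Enclose the segments in the interiors of disjoint closed ellipsoids in $V$, centered at their midpoints. Take the ellipsoids so close to the segments that they contain no point of level below $L'$ other than those of $Z$. In each ellipsoid, exchange the two ends of the segment by a twist. Then use avoidance to perturb the twist, slightly enough that the point of $Z$ still changes sides. Together these maps form $\tau$. ∎

**Lemma 5.2 (Exact cut at every level).** Let $Y$ be a graded set in $Q$ and let $S$ be a cut. Suppose that integers $a_l$ satisfy

$$0\le a_l\le\#Y_l,\qquad a_l/n_l\to\alpha\in(0,\nu_Y(Q)).$$

Then there is a homeomorphism $g$ of $Q$, fixing $\partial Q$ pointwise, such that $S$ is clear for $gY$ and $\#(g(Y_l)\cap Q^-)=a_l$ for every $l$.

*Proof.* Conjugating by linear stretches of $Q^-$ and $Q^+$ normal to $S$, we may assume that $|Q^-|=\alpha$ and $|Q|=\nu_Y(Q)$. By the Oxtoby–Ulam theorem, we may then assume that $\nu_Y$ is Lebesgue measure. By avoidance, we may also assume that $S$ is clear.

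Define the excess

$$e_l(Y)\coloneqq\#(Y_l\cap Q^-)-a_l.$$

For each fixed $\tau\in\mathcal M(Q)$, the limit measure of $\tau Y$ is still Lebesgue measure. Hence $e_l(\tau Y)=o(n_l)$.

Put $W_0=Q$. Choose disjoint closed cubes $W_1,W_2,\dots\subset Q^\circ$, each bisected by $S$, with diameters tending to zero. Starting from $Y^0=Y$ and $L_0=1$, we construct integers $L_0<L_1<\cdots$ and graded sets $Y^{k+1}=\tau_kY^k$, with $\tau_k\in\mathcal M(W_k)$, such that:

1. $S$ is clear for $Y^k$, and $e_l(Y^k)=0$ for $l<L_k$;
2. for each $l\ge L_k$, the excess $e_l(Y^k)$ can be cancelled by moving points of $Y^k_l\cap W_k^\circ$ across $S$.

Both conditions hold for $k=0$, the second because $0\le a_l\le\#Y_l$.

Assume them for $k$, and put $w=|W_{k+1}|/2$. Choose $L_{k+1}>L_k$ so large that, for all $l\ge L_{k+1}$, we have $|e_l(Y^k)|\le wn_l/4$ and each open half of $W_{k+1}$ contains at least $3wn_l/4$ points of $Y^k_l$.

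By condition 2, select a finite set $Z\subset W_k^\circ$, from the levels $L_k\le l<L_{k+1}$, whose transfer cancels the excess at each of those levels. Apply Lemma 5.1 with $W=W_k$, $L=L_{k+1}$, and $\varepsilon=w/4$ to obtain $\tau_k$. Condition 1 now holds for $k+1$. For $l\ge L_{k+1}$, the new excess is at most $wn_l/2$ in absolute value, and each open half of $W_{k+1}$ retains at least $wn_l/2$ points. So condition 2 holds as well.

The maps $\tau_1,\tau_2,\dots$ act in disjoint cubes of vanishing diameter. Their partial compositions converge uniformly, as do the inverses, so they define some $\tau\in\mathcal M(Q)$. Each level is left unchanged once its excess has been cancelled. Hence $g=\tau\circ\tau_0$ has the required properties. ∎

### 5.2 Rearrangement of count shells

**Theorem 5.3 (Graded Oxtoby–Ulam theorem).** Let $X$ and $Y$ be graded sets in a box $Q$ of dimension at least two, with $\#X_l=\#Y_l$ for every $l$. There is a homeomorphism $h$ of $Q$, fixing $\partial Q$ pointwise, such that

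$$h(X_l)=Y_l\qquad\text{for every }l.$$

*Proof.* We follow the alternating subdivision scheme of [9], with Lemma 5.2 as the cutting step.

Let $\mathcal P$ be a finite subdivision of $Q$ into boxes, and let $f,g$ be homeomorphisms of $Q$ fixing its boundary pointwise. Call $(\mathcal P,f,g)$ *matched* if every $R\in\mathcal P$ has boundary clear for both $fX$ and $gY$, and

$$\#(f(X_l)\cap R)=\#(g(Y_l)\cap R)\qquad\text{for every }l.$$

The triple $(\{Q\},\mathrm{id},\mathrm{id})$ is matched.

In a matched triple, take a box $R$ and a cut of $R$ that is clear for $fX$. All but countably many cuts qualify. The two limit measures have equal mass on $R$, so Lemma 5.2 applies to the restriction of $gY$ to $R$, with $a_l=\#(f(X_l)\cap R^-)$. We obtain a matched triple in which $R$ is subdivided, $f$ is unchanged, and $g$ is followed by a homeomorphism supported in $R$.

By uniform continuity of $f^{-1}$, finitely many such steps make all the sets $f^{-1}(R)$ as small as we wish. Exchanging the roles of $X$ and $Y$, we can then make all the sets $g^{-1}(R)$ small. The sets $f^{-1}(R)$ are only subdivided during this second stage.

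Alternating, we obtain matched triples $(\mathcal P_k,f_k,g_k)$ in which all sets $f_k^{-1}(R)$ and $g_k^{-1}(R)$ have diameter below $1/k$. Later modifications preserve each $R\in\mathcal P_k$. Thus the maps $h_j=g_j^{-1}\circ f_j$ satisfy

$$h_j(f_k^{-1}(R))=g_k^{-1}(R)\qquad(j\ge k,\ R\in\mathcal P_k).$$

Both $h_j$ and $h_j^{-1}$ are therefore uniformly Cauchy, and $h=\lim h_j$ is a homeomorphism fixing $\partial Q$.

Let $x\in X_l$, and choose $R\in\mathcal P_k$ containing $f_k(x)$. The set $g_k^{-1}(R)$ contains $h(x)$. By matching, it also contains a point of $Y_l$. Hence $\operatorname{dist}(h(x),Y_l)<1/k$ for every $k$. Since $Y_l$ is finite, $h(x)\in Y_l$. Equality of cardinalities finishes the proof. ∎

**The target sequence.** Put $\alpha_j=2^{j/(m+1)}$, and consider the Kronecker sequence

$$y_i\coloneqq(\{i\alpha_1\},\dots,\{i\alpha_m\})\in(0,1)^m,\qquad i\ge1.$$

Its first $M$ terms have covering radius and minimal mutual distance both of order $M^{-1/m}$ [10]. The numbers $1,\alpha_1,\dots,\alpha_m$ are rationally independent, so each nontrivial Weyl sum is bounded uniformly over blocks of consecutive indices. Any such blocks with lengths tending to infinity are therefore equidistributed.

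**Theorem 5.4 (Optimal strip chart).** For every $m\ge2$, there is a homeomorphism $H:\Delta_m\to[0,1]^m$ with

$$H(F_N)=\{y_1,\dots,y_{\#F_N}\}\qquad\text{for every }N>m.$$

Consequently, there are a chart $\Psi$ and a constant $c>0$ such that $\rho_\Psi(N,K)\asymp\delta_N$ on every window, and distinct points of $\Psi(F_N)$ are at least $c\,\delta_N$ apart.

*Proof.* For $n>m$, the shell $F_n\setminus F_{n-1}$ is nonempty, since it contains the ray $(1,\dots,1,n-m)$. Appendix A.3 shows that these shells have cardinality of order $n^m$ and become equidistributed in $\Delta_m$.

Transport the shells by any homeomorphism $\Delta_m\to[0,1]^m$. With $n_l$ equal to their cardinalities, they form a graded set $X$. Split $(y_i)$ into consecutive blocks of the same cardinalities to obtain a graded set $Y$. Theorem 5.3 now gives $H$.

Define $\Psi$ by following $H$ with $u\mapsto\log(u/(1-u))$ in each of the last $m-1$ coordinates. This map from $(0,1)^m$ onto $\mathcal T_m$ is locally Lipschitz and does not decrease distances. Since $\#F_N\asymp N^{m+1}$, the covering upper bound and the separation follow. The covering lower bound is (2). ∎

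## 6. The binary case and the critical line

On a line, points cannot be moved past one another, so Section 5 has no analogue. A singular monotone chart escapes the differentiation argument of Theorem 4.3, but it obeys the same restriction.

**Theorem 6.1 (Binary obstruction).** Let $m=1$ and let $\psi$ be a gauge. If some chart satisfies $\rho_\Psi(N,K)=O(\psi(N)N^{-2})$ on one window, then $\Sigma_1(\psi)<\infty$.

*Proof.* For an interval $I$, define its density $D(I)=|\Psi(I)|/|I|$. We will find nested intervals along which $1/D$ decreases by amounts that dominate the series.

Consider a continued-fraction cylinder $I\subset\Psi^{-1}(K)$ with last two convergents $p'/q'$ and $p/q$, where $1\le q'\le q$. It is the image of $[1,\infty]$ under $t\mapsto(pt+p')/(qt+q')$. Let $I_a$ be the image of $[a,a+1]$, and let $J_a$ be the image of $[a,\infty]$. The child $I_a$ is again a cylinder, with last denominator $q_a=aq+q'\le2aq$. Direct calculation gives

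$$|J_a|=\frac1{qq_a},\qquad\frac{|J_a|}{|I|}\ge\frac1a,\qquad\pi_a\coloneqq\frac{|I_a|}{|I|}\le\frac2{a^2}.$$

The endpoints of $J_a$ are Farey neighbors, so its interior misses $F_{q_a}$. By hypothesis, $|\Psi(J_a)|\le C\psi(q_a)q_a^{-2}$ for a fixed $C$. Thus

$$D(J_a)\le C\psi(2q^2)/a\qquad(a\le q).\tag{7}$$

Every cylinder has a child of at least its own density. We can therefore find cylinders with $q$ arbitrarily large and $D=D(I)$ bounded below by a fixed $D_0>0$. Since $\psi(2q^2)=q^{o(1)}$, every such cylinder with large $q$ satisfies

$$A\coloneqq\lceil2C\psi(2q^2)/D\rceil\le q.$$

By (7), $D(J_A)\le D/2$. As $J_1=I$, it follows that $A\ge2$, and hence $AD\le4C\psi(2q^2)$. The deficit on $J_A$ must be made up on the remaining children:

$$\sum_{a<A}\pi_a\bigl(D(I_a)-D\bigr)=\frac{|J_A|}{|I|}\bigl(D-D(J_A)\bigr)\ge\frac D{2A}.$$

Since $\sum_a\pi_a\log(2a)\le2\sum_aa^{-2}\log(2a)<5$, some $a<A$ satisfies

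$$D(I_a)\ge D\left(1+\frac{\log(2a)}{10A}\right).$$

The last fraction is at most $1$, so

$$\frac1{D(I)}-\frac1{D(I_a)}\ge\frac{\log(2a)}{20AD}\ge\frac{\log(q_a/q)}{80C\psi(2q^2)}.\tag{8}$$

Repeat with $I_a$, whose density and denominator are larger. Let $N_0<N_1<\cdots$ be the successive values of $2q^2$. The left sides of (8) telescope, and $\psi$ is nondecreasing. Therefore

$$\sum_{N>N_0}\frac1{N\psi(N)}\le\sum_{k\ge0}\frac{\log(N_{k+1}/N_k)}{\psi(N_k)}\le\frac{160C}{D_0}.\qquad∎$$

Together with Theorem 4.3, this shows that a chart of the critical line can achieve $O(N^{-2}(\log N)^\beta)$ exactly when $\beta>1$.

## 7. Positioning, scope, and limitations

**Established ingredients.** The count-ray setting and the map $\Phi_m$ come from [1]. Lemma 2.2 is known [3]. Lemma 2.3 is a routine consequence of the Khintchine–Groshev theorem, with one-dimensional antecedents in [2]. Lemma 4.1 belongs to Gáspár's solution of Laczkovich's problem [7]. The subdivision scheme in Theorem 5.3 is that of Oxtoby and Ulam [9].

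**Contribution.** Gáspár's maps collapse one set and are not injective, whereas Proposition 4.2 handles all scales with one homeomorphism. The Fréchet–Brouwer theorem (see [4]) and Morayne's volume-preserving version [11] match countable dense sets without regard to a grading, and the Oxtoby–Ulam theorem matches the limiting measures. Theorem 5.3 matches every finite level exactly. Lipschitz rearrangement of individual finite sets onto grids is studied in [12], where the map may change with the set. We know of no earlier determination of the resolution attainable for rational points under a single change of coordinates.

**Claims not made.** Covering estimates are local, as they must be in an unbounded target, and their constants are not optimized. The new charts need not preserve the identity $\Re s=p_0$ or the conjugation symmetry of $\Phi_2$. Nothing here concerns the zeros of $\zeta$.

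## 8. Discussion and further directions

Applying Theorem 4.3 with $\psi=1$ shows that an optimal chart cannot belong to $W^{1,m}_{\mathrm{loc}}$. Its proof shows more: such a chart has an invertible derivative only on a null set. The construction in Section 5 gives no explicit modulus of continuity. We leave open whether, for $m\ge2$, the order $\delta_N$ can be attained by a Hölder chart or by a $W^{1,p}$ chart with $p<m$.

## 9. Conclusion

For $m\ge2$, the DCCQ chart resolves its target at order $1/N$, the best possible among $C^1$ and quasiconformal charts. Lipschitz charts improve the exponent to $1+1/m$, with an unavoidable loss governed by $\Sigma_m(\psi)$. General homeomorphisms remove this loss exactly when the alphabet has at least three categories.

## Appendix A. Auxiliary calculations

### A.1 Proof of Lemma 2.2

Put $r=\lambda\delta_N$. If $d_N(x)>r$, the cone

$$\{(y,q)\in\mathbb R^{m+1}:0\le q\le N,\ |y-qx|\le qr\}$$

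has no interior integer point. By the flatness theorem [13], some nonzero integer linear form $a\cdot y+bq$ varies on it by at most a constant $w=w(m)$. Evaluating at the apex and on the base gives

$$|a\cdot x+b|\le w/N,\qquad|a|\le w/(Nr).$$

For $N>w$, the first inequality forces $a\ne0$. There are at most $(3w/(Nr))^m$ such vectors $a$. For each of them, the points $x\in[0,1]^m$ with $a\cdot x$ within $w/N$ of an integer form a set of measure at most $2w/N$. The product of these bounds is $2w(3w)^m\lambda^{-m}$. ∎

### A.2 Proof of Lemma 4.1

If $E$ is empty, take the identity. Otherwise, let $B$ be the closed ball about $0$ with $|B|=2|E|$. Brenier's theorem [14], in its dual form, provides a continuous function $g$ on $B$ such that the gradient of

$$\phi(x)=\max_{v\in B}\bigl(x\cdot v-g(v)\bigr)$$

carries normalized Lebesgue measure on $E$ to that on $B$. Define

$$f(y)\coloneqq\max_{v\in B}\bigl(y\cdot v+\tfrac12|v|^2-g(v)\bigr),\qquad P\coloneqq(\mathrm{id}+\partial f)^{-1}.$$

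The map $P$ is the proximal map of the convex function $f$. It is therefore everywhere defined and monotone, and both $P$ and $\mathrm{id}-P$ are $1$-Lipschitz [15]. Subgradients of $f$ lie in $B$, which gives the displacement bound.

Let $\Gamma$ be the closed set of points $x=y+v$ for which $v$ attains the maximum defining $f(y)$. For such a point, $v\in\partial f(y)$, so $Px=y$. Hence $P(\Gamma)=\mathbb R^m$. Moreover, for every $v'\in B$,

$$x\cdot v'-g(v')\le f(y)+v\cdot v'-\tfrac12|v'|^2\le f(y)+\tfrac12|v|^2=x\cdot v-g(v).$$

Thus $v\in\partial\phi(x)$, and $\nabla\phi=\mathrm{id}-P$ almost everywhere on $\Gamma$.

For $A=\Gamma\cap E$, the transport property and the Lipschitz bound now give

$$2|A|\le|(\mathrm{id}-P)(A)|\le|A|.$$

So $A$ and $P(A)$ are null, and $P(\Gamma\setminus E)$ has null complement. This set is also closed, because $P$ is proper and $\Gamma\setminus E$ is closed. It therefore equals $\mathbb R^m$. ∎

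### A.3 Equidistribution of the shells

Let $m\ge2$ and let $\varphi$ be continuous on $\Delta_m$. The Riemann sums

$$S_q=q^{-m}\sum_{x\in\Delta_m^\circ\cap q^{-1}\mathbb Z^m}\varphi(x)$$

are bounded and converge to $\int_{\Delta_m}\varphi$. Möbius inversion and the convergence of $\sum d^{-m}$ give

$$n^{-m}\sum_{x\in F_n\setminus F_{n-1}}\varphi(x)=\sum_{d\mid n}\frac{\mu(d)}{d^m}S_{n/d}=\prod_{p\mid n}(1-p^{-m})\int_{\Delta_m}\varphi+o(1).$$

The product over primes lies between $1/\zeta(m)$ and $1$. Taking $\varphi=1$ gives the order of the cardinality, and dividing by that case gives equidistribution. ∎
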